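\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{cr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xh}{\hat{x}^{*}}
\newcommand{\tht}{\theta^{\mathrm{true}}}
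\newcommand{\pht}{\phi^{\mathrm{true}}}

\title[Minimax Inverse Mixed-Integer Programming]{Inverse Mixed-Integer Programming:\\ Minimax Generalization Error and the Price of Exact Imitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Inverse optimization for mixed-integer linear programs estimates $D$ objective weights and $J$ constraint parameters from $N$ observed decisions. Kitaoka (2025) bounded the generalization error of a two-stage method by $O(\sqrt{D/N})$, conditionally on recovery of the constraints, and asked whether this is tight. We show that it is not, and we determine the optimal rate. For weights in the probability simplex, sub-Gaussian features of scale $\sigma$, and threshold constraints with mean total slack $G$, the minimax suboptimality loss with penalty coefficient $\lambda$ is, up to absolute constants,
\[
\sigma\min\Bigl\{\frac{\log D\sqrt{\log N}}{N},\frac1{\sqrt D}\Bigr\}+\frac{\lambda G}{N}.
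\]
No recovery assumption is needed. We also determine the optimal rate among estimators that reproduce every observed decision. For $J\ge D$ and $N\ge 2J^2$, the first term becomes $\sigma\sqrt J\log D\sqrt{\log N}/N$. Thus, when the constraints are unknown, exact imitation multiplies this term by $\sqrt J$. Both rates are attained by learning the constraints first and the objective second.
\end{abstract}

\maketitle

\section{Introduction}

Planning with a mixed-integer linear program (MILP) requires objective weights and constraint thresholds, and often the only evidence about them is a record of expert decisions. The \emph{data-driven inverse optimization problem} (DDIOP) asks for parameters under which the recorded decisions are optimal. Since the fitted model will be used in new states, one also wants its expected loss there, the generalization error, to be small.

\citet{kitaoka2025} gave a two-stage method for the case where both the objective and the constraints are unknown. It takes the tightest constraints that admit the data and then finds a weight with zero empirical suboptimality loss. Theorems~6.3 and~6.4 of that paper bound the generalization error by $O(\sqrt{D/N})$ on the event that the true feasible regions are recovered. Whether these bounds are tight is left open there. Faster rates have since been obtained for \emph{known} constraints and bounded features: $O(D/N)$ for an estimator that fits all the data \citep{fatemi2026}, and $O(\sqrt D/N)$ as a consequence of optimal online algorithms \citep{sakaue2026,gupta2026}. These results do not give the optimal rate on the probability simplex, which is the main weight set of \citet{kitaoka2025}. Nor do they say how unknown constraints affect the rate.

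In this paper we address both points. We keep the first stage and, in the second stage, select a particular center of the set of consistent weights. The center for the whole sample solves the DDIOP exactly. An average of the centers for initial segments of the sample is minimax optimal, although it need only reproduce half of the observations. We prove that some such concession is unavoidable: \emph{every} estimator that solves the DDIOP on the whole sample pays a factor $\sqrt J$, even when $D=2$.

\paragraph{Contributions}
(i) In the setting of Theorems~6.3 and~6.4 of \citet{kitaoka2025}, we improve the rate on the simplex from $\sqrt{D/N}$ to $\log D\sqrt{\log N}/N$, in expectation and with high probability (Corollary~\ref{cor:recovery}).
(ii) We bound the objective part of the loss for every convex weight set, without assuming that the constraints are recovered, that their parameters are countable, or that optimal solutions are unique (Theorems~\ref{thm:avg} and~\ref{thm:exact}). For threshold constraints we bound the penalty as well.
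(iii) We prove a matching lower bound on the simplex for all $N,D\ge2$ and $J\ge1$ (Theorem~\ref{thm:main}(1)).
(iv) We determine the optimal rate of exact imitation for $J\ge D$ and $N\ge2J^2$ (Theorem~\ref{thm:main}(2)). Both scheduling models of \citet{kitaoka2025} have $J\ge D$.

Table~\ref{tab:compare} compares the rates.

\begin{table}[ht]
\caption{Objective part of the expected suboptimality loss on the simplex. ``Exact'' means that all $N$ observations are reproduced. The last four rows are for bounded features. With sub-Gaussian features our two bounds gain a factor $\sqrt{\log N}$.}
\label{tab:compare}
\centering\small
\begin{tabular}{llcl}
\toprule
Reference & Constraints & Exact & Rate\\
\midrule
\citet{kitaoka2025} & unknown, recovered & yes & $\sqrt{D/N}$\\
\citet{fatemi2026} & known & yes & $D/N$\\
\citet{gupta2026}, averaged & known & no & $\sqrt D/N$\\
Theorem~\ref{thm:exact} & unknown & yes & $\sqrt{D+J}\log D/N$\\
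Theorem~\ref{thm:avg} & unknown & no & $\log D/N$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Loss functions and constraint learning}
The suboptimality loss is due to \citet{mohajerin2018}, and its penalized form to \citet{ren2025}. The model, the first stage, and the observation that tightening the constraints preserves optimality of the data are taken from \citet{kitaoka2025}.

\paragraph{Objective learning and generalization analysis}
\citet{fatemi2026} use the scenario theory of \citet{campi2008} to show that the optimal probability of mispredicting a decision is of order $D/N$. Our bounds are smaller because the suboptimality loss also accounts for the size of an error. In the online problem with known constraints, the regret $O(D\log N)$ of \citet{gollapudi2021} has been reduced to $O(\sqrt D)$ by \citet{sakaue2026}, and \citet{gupta2026} and \citet{zhou2026} attain this order efficiently. It is optimal on the Euclidean ball. Our averaging step is the usual online-to-batch conversion \citep{cesabianchi2004}. That conversion gives no bound for the estimator fitted to the whole sample, which needs a different argument.

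\paragraph{Tools}
Charging the movement of a center to the decrease of mean width is the idea behind the analysis of the Steiner point by \citet{bubeck2020}. See \citet{martinez2026} and \citet{chasing2026} for later work on such selectors. We combine this idea with Helly's theorem, as in the classical centerpoint theorem, to get a bound that depends on neither the history nor the number of steps. The formula for the law of the critical observations in Appendix~\ref{app:width} is standard in scenario theory \citep{campi2008,calafiore2026}. We use it to compare consecutive sample sizes, and obtain an analogue of the square-root bound on the total influence of monotone Boolean functions \citep{odonnell2014}. The lower bound for exact imitation uses the secret sharing scheme of \citet{shamir1979}. For an earlier separation between empirical risk minimizers and optimal learners, in stochastic convex optimization, see \citet{feldman2016}.

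\section{Background}

We write $\|\cdot\|$ for the Euclidean norm, $u_+=\max(u,0)$, and $[n]=\{1,\dots,n\}$. The vector $\one$ has all entries $1$, the $e_i$ are the standard basis vectors, and $\Delta^{D-1}$ is their convex hull in $\R^D$. Vectors are ordered componentwise, and $\land$ is the componentwise minimum. The symbols $\gtrsim$ and $\asymp$ hide absolute positive constants. As is customary, all functions of the sample that we consider are assumed measurable.

\subsection{Inverse Optimization}

Each state $s\in\St$ has a known decision set $\X(s)$, which includes integrality and all other known constraints. We are given a feature map $f(x,s)\in\R^D$ and a constraint map $g(x,\phi,s)\in\R^J$. For a weight $\theta\in\Theta\subset\R^D$ and a parameter $\phi\in\Phi\subset\R^J$, the forward problem is
\[
\mathbf{FOP}(\theta,\phi,s)=\argmax_{x\in\X(\phi,s)}\theta^\top f(x,s),\qquad
\X(\phi,s)=\{x\in\X(s)\mid g(x,\phi,s)\le0\}.
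\]
The case $J=0$ is that of known constraints. The expert chooses $\xh(s)\in\mathbf{FOP}(\tht,\pht,s)$. The states $S,S_1,S_2,\dots$ are i.i.d., and the learner observes $(S_i,\xh(S_i))$ for $i\in[N]$. The suboptimality loss is
\[
\ell^\lambda(\theta,\phi,s)=\Bigl(\max_{x\in\X(\phi,s)}\theta^\top\bigl(f(x,s)-f(\xh(s),s)\bigr)\Bigr)_+
+\lambda\sum_{j=1}^J g_j(\xh(s),\phi,s)_+ ,
\]
where the first term is $0$ if $\X(\phi,s)$ is empty. For $\lambda>0$ it vanishes exactly when $\xh(s)\in\mathbf{FOP}(\theta,\phi,s)$. The generalization error is
\[
L^\lambda(\theta,\phi):=\E_S\,\ell^\lambda(\theta,\phi,S)=L^0(\theta,\phi)+\lambda V(\phi),
\]
where $V(\phi)=\E_S\sum_j g_j(\xh(S),\phi,S)_+$ is the expected violation.

\subsection{Problem Setting}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
(1) The set $\Theta$ is a compact convex subset of the unit ball. The sets $f(\X(\phi,s),s)$ are compact.

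(2) The set $\Phi$ is closed under $\land$, and $g$ is nondecreasing in $\phi$. For each $s$, the set $\{\phi\in\Phi\mid g(\xh(s),\phi,s)\le0\}$ has a greatest element $\phi^{\sup}(s)$.

(3) For some $\sigma>0$ we have $\E\exp(R(S)^2/\sigma^2)\le2$, where
\[
R(s):=\max_{x\in\X(\pht,s)}\|f(x,s)-f(\xh(s),s)\|.
\]
\end{assumption}

This is weaker than what is assumed in Theorems~6.3 and~6.4 of \citet{kitaoka2025}. Part (2) follows from the lattice condition there (Assumption~3.4). Part (3) holds with $\sigma=L_fC_{\X}$, the factor in those theorems. Here $L_f$ is the Lipschitz constant of $f$, and $C_{\X}$ is the sub-Gaussian norm of $\max_{x\in\X(\pht,S)}\|x-\xh(S)\|$.

\begin{example}\label{ex:threshold}
We speak of \emph{threshold constraints} when $g(x,\phi,s)=h(x,s)+\phi$, and either $\Phi=\R^J$, or $\Phi=\mathbb Z^J$ and $h$ is integer-valued. Then $\phi^{\sup}(s)=-h(\xh(s),s)$. In this case $G$ denotes an upper bound on the mean total slack $\E\|g(\xh(S),\pht,S)\|_1$.
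\end{example}

\subsection{Learning Constraints}

By monotonicity, $\xh(s)\in\X(\phi,s)$ if and only if $\phi\le\phi^{\sup}(s)$. Hence the tightest parameter that admits the first $n$ observations is
\begin{equation}\label{eq:phi}
\phi_n:=\bigwedge_{i\le n}\phi^{\sup}(S_i),\qquad\text{and}\qquad \phi_1\ge\phi_2\ge\dots\ge\pht .
\end{equation}
Its violation can be controlled whether or not it recovers $\pht$.

\begin{proposition}\label{prop:constraints}
(1) We have $\PP(\xh(S)\notin\X(\phi_n,S))\le J/(n+1)$.

(2) For threshold constraints, $\E V(\phi_n)\le G/n$. Moreover, for $1\le u\le n$, we have $V(\phi_n)\le euG/n$ with probability at least $1-e^{-u}$.
\end{proposition}

The proof is in Appendix~\ref{app:constraints}.

\subsection{Learning the Objective Function}

The loss $\ell^0(\theta,\phi,s)$ is nonincreasing in $\phi$. For $\phi\ge\pht$, it is the maximum of $\theta^\top a$ over a set of vectors $a$ that contains $0$ and on which $\|a\|\le R(s)$ and $a^\top\tht\le0$. It is therefore convex and $R(s)$-Lipschitz in $\theta$, at most $R(s)\|\theta\|$, and zero at $\tht$. Consequently the sets of consistent weights
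\begin{equation}\label{eq:K}
K_n:=\{\theta\in\Theta\mid \ell^0(\theta,\phi_n,S_i)=0\text{ for all }i\le n\}
\end{equation}
are compact and convex, contain $\tht$, and satisfy $K_1\supset K_2\supset\cdots$.

For a nonempty compact convex $K\subset\R^D$, let $\mu_K(\xi)=\max_{\theta\in K}\xi^\top\theta$, and let $\vartheta_K(\xi)$ be the maximizer of least norm. The Gaussian width is $w(K)=\E\mu_K(Z)$, where $Z$ is standard Gaussian in $\R^D$. Put
\[
\Lambda:=4\sqrt{2\log(D+1)},\qquad W:=\Lambda\,w(\Theta).
\]
Since $w(\Delta^{D-1})=\E\max_iZ_i\le\sqrt{2\log D}$, the simplex has $W\le8\log(D+1)$.

\begin{proposition}\label{prop:center}
Every nonempty compact convex $K\subset\R^D$ contains a point $c$ such that
\[
\dist(c,K')\le\Lambda\bigl(w(K)-w(K')\bigr)
\]
for all nonempty compact convex $K'\subset K$.
\end{proposition}

The proof is in Appendix~\ref{app:center}. Such points form a compact convex set. We call its element of least norm the \emph{center} $c(K)$.

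\section{Proposed Method}

Algorithm~\ref{alg} learns the constraints and then the objective on initial segments of the sample. It needs no knowledge of $\sigma$, $\lambda$ or $G$.

\begin{algorithm}[ht]
\caption{Tightening the constraints and then centering the weight}\label{alg}
\begin{algorithmic}[1]
\STATE Given $N\ge2$ observations, set $M\leftarrow\lfloor N/2\rfloor$
\FOR{$n=M,\dots,N$}
\STATE Compute $\phi_n$ by \eqref{eq:phi}
\STATE $\theta_n\leftarrow c(K_n)$, with $K_n$ as in \eqref{eq:K}
\ENDFOR
\STATE $\bar\theta\leftarrow(N-M)^{-1}\sum_{n=M}^{N-1}\theta_n$
\RETURN the \emph{exact output} $(\theta_N,\phi_N)$ and the \emph{averaged output} $(\bar\theta,\phi_M)$
\end{algorithmic}
\end{algorithm}

The exact output is an implementation of Algorithm~2 of \citet{kitaoka2025} with tolerance $0$. Our bounds rely on the choice made in line~4, and we do not claim them for the projected subgradient method used there. Remark~\ref{rem:mc} gives a substitute for the center that needs only linear optimization over $K_n$.

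\section{Theory of Imitativeness}

\begin{proposition}\label{prop:imitate}
We have $\xh(S_i)\in\mathbf{FOP}(\theta_N,\phi_N,S_i)$ for all $i\le N$, and $\xh(S_i)\in\mathbf{FOP}(\bar\theta,\phi_M,S_i)$ for all $i\le M$.
\end{proposition}

Indeed, $\phi_n$ admits the first $n$ observations, $\theta_N\in K_N$, and $\bar\theta\in K_M$ by convexity.

The error of the exact output depends on how much $K_N$ shrinks when one more observation arrives. That observation can change $\phi_N$ with probability of order $J/N$, and then new competing decisions may become feasible in all earlier states. The expected loss of width is nevertheless much smaller.

\begin{theorem}\label{thm:width}
For every $n\ge2(D+J)$,
\[
\E\bigl[w(K_n)-w(K_{n+1})\bigr]\le\frac{\sqrt{2(D+J)}}{n}\,w(\Theta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:width}.

\section{Statistical Learning Theory}

\subsection{Upper Bounds}

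Let $\omega(a)=a\sqrt{\log(e/a)}$ for $0<a\le1$, with $\omega(0)=0$ and $\omega(a)=1$ for $a>1$. This function is nondecreasing. It satisfies $\omega(a)\le\sqrt a$, and
\begin{equation}\label{eq:omega}
\omega(a)\le a\sqrt{\log(eN)}\qquad\text{for }a\ge1/N .
\end{equation}

\begin{theorem}[Averaged output]\label{thm:avg}
For $N\ge2$,
\[
\E L^0(\bar\theta,\phi_M)\le2\sigma\,\omega\Bigl(\frac{2W}{N}\Bigr).
\]
For every $u>0$, with probability at least $1-e^{-u}$,
\[
L^0(\bar\theta,\phi_M)\le2\sigma\,\omega\Bigl(\frac{4(W+u)}{N}\Bigr).
\]
\end{theorem}

\begin{theorem}[Exact output]\label{thm:exact}
For $N\ge2(D+J)$,
\[
\E L^0(\theta_N,\phi_N)\le2\sigma\,\omega\Bigl(\frac{W\sqrt{2(D+J)}}{N}\Bigr).
\]
\end{theorem}

If $R(S)\le\sigma$ almost surely, both theorems hold with $\sigma a$ in place of $2\sigma\omega(a)$. For threshold constraints, Proposition~\ref{prop:constraints} and $M\ge N/3$ show that passing from $\E L^0$ to $\E L^\lambda$ adds at most $3\lambda G/N$.

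We next specialize to the setting of Theorems~6.3 and~6.4 of \citet{kitaoka2025}. Write $\phi\sim\pht$ if $\X(\phi,S)=\X(\pht,S)$ almost surely. For $\delta\in\R^J_{\ge0}$, put $\Phi(\delta)=\{\phi\in\Phi\mid\pht\le\phi\le\pht+\delta\}$ and
\[
\beta_N=\sum_{j=1}^J\PP\bigl(\phi_j^{\sup}(S)>\pht_j+\delta_j\bigr)^N .
\]

\begin{corollary}\label{cor:recovery}
Suppose that $\Phi(\delta)$ is at most countable, that $\phi\sim\pht$ for all $\phi\in\Phi(\delta)$, and that $\beta_N<1$. Run Algorithm~\ref{alg} with $\phi_N$ in place of every $\phi_n$. Then, for every $\lambda\ge0$,
\[
\E\bigl[L^\lambda(\bar\theta,\phi_N)\bigm|\phi_N\in\Phi(\delta)\bigr]\le\frac{2\sigma}{1-\beta_N}\,\omega\Bigl(\frac{2W}{N}\Bigr),
\]
and, for every $u>0$,
\[
\PP\Bigl(\phi_N\sim\pht\text{ and }L^\lambda(\bar\theta,\phi_N)\le2\sigma\,\omega\Bigl(\frac{4(W+u)}N\Bigr)\Bigr)\ge1-\beta_N-e^{-u}.
\]
If $N\ge2D$, the first inequality also holds for the exact output, with $W\sqrt{2D}/N$ in place of $2W/N$.
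\end{corollary}

The conditioning event and the term $\beta_N$ are the same as in \citet{kitaoka2025}, where the rate is $\sigma\sqrt{D/N}$. Since $W=O(\sqrt{D\log(D+1)})$ and $\omega(a)\le\sqrt a$, the first bound is never of larger order. On the simplex it is $O(\sigma\log D\sqrt{\log N}/N)$. The proofs for this subsection are in Appendix~\ref{app:upper}.

\subsection{Minimax Rates}

Fix $D\ge2$, $J\ge1$ and $\sigma,\lambda,G>0$, and let $\Theta=\Delta^{D-1}$ and $\Phi=\R^J$. A \emph{model} is a tuple $(\St,\X,f,h)$ with threshold constraints, and it is known to the estimator. An \emph{instance} consists of $\tht$, $\pht$, $\xh$ and a state distribution that satisfy Assumption~\ref{ass} and have mean total slack at most $G$. Define
\[
\mathfrak R_N:=\sup_{\text{model}}\ \inf_{(\hat\theta,\hat\phi)}\ \sup_{\text{instance}}\ \E L^\lambda(\hat\theta,\hat\phi),
\]
where $(\hat\theta,\hat\phi)$ ranges over all possibly randomized estimators with values in $\Theta\times\Phi$. Call an estimator \emph{exact} if, in every instance, $\xh(S_i)\in\mathbf{FOP}(\hat\theta,\hat\phi,S_i)$ for all $i\le N$ almost surely. Define $\mathfrak R_N^{\mathrm{ex}}$ in the same way, with the infimum restricted to exact estimators. The following is our main result.

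\begin{theorem}\label{thm:main}
(1) For all $N\ge2$,
\[
\mathfrak R_N\asymp\sigma\min\Bigl\{\frac{\log D\sqrt{\log N}}{N},\frac1{\sqrt D}\Bigr\}+\frac{\lambda G}{N}.
\]
(2) If $J\ge D$ and $N\ge2J^2$, then
\[
\mathfrak R_N^{\mathrm{ex}}\asymp\sigma\,\frac{\sqrt J\,\log D\sqrt{\log N}}{N}+\frac{\lambda G}{N}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The instances that force the first term of (1) have $\phi_N=\pht$ almost surely, so they satisfy the hypotheses of Corollary~\ref{cor:recovery} with $\delta=0$. Hence the first bound of that corollary is also optimal on the simplex once $\log D\sqrt{\log N}/N\le D^{-1/2}$.

The reason for the gap between (1) and (2) is as follows. An exact estimator must relax the constraints until all $N$ observations are feasible. In a new state, the relaxed constraints can then admit a competing decision that depends jointly on all $N+1$ states. The sample may say nothing about that decision.

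\section{Conclusion}

We determined the minimax generalization error for learning simplex weights together with constraint thresholds. This answers the tightness question of \citet{kitaoka2025}: the error decays almost like $1/N$ and grows only logarithmically with the number of features. When there are at least as many unknown constraints as features, reproducing all observed decisions multiplies the objective part of the error by a factor of order $\sqrt J$.

Two questions remain open. For $J$ much smaller than $D$, our bounds for exact estimators (Theorem~\ref{thm:exact} and Proposition~\ref{prop:lb-exact}) do not match. We also do not know whether the center can be computed efficiently. The substitute in Remark~\ref{rem:mc} has the optimal order when $N$ is at most polynomial in $D$, and otherwise its bound is larger by a factor of order $\sqrt{\log N/\log D}$.

\appendix

\section{Learning Constraints}\label{app:constraints}

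\begin{proof}[Proof of Proposition~\ref{prop:constraints}]
(1) If $\xh(S)\notin\X(\phi_n,S)$, then $\phi_n\not\le\phi^{\sup}(S)$. So for some $j$, the state $S$ is the strict minimizer of $\phi^{\sup}_j$ among $S_1,\dots,S_n,S$. By exchangeability this has probability at most $1/(n+1)$ for each $j$.

(2) Let $T_j(s)=-g_j(\xh(s),\pht,s)\ge0$ and $q_j(t)=\PP(T_j(S)>t)$. Then $g_j(\xh(s),\phi_n,s)=\min_{i\le n}T_j(S_i)-T_j(s)$, and hence
\[
V(\phi_n)=\sum_j\int_0^\infty(1-q_j(t))\,1\Bigl\{\min_{i\le n}T_j(S_i)>t\Bigr\}\,dt .
\]
For $\alpha\ge1$ and $q\in[0,1]$ we have $(1-q)q^{\alpha-1}\le\int_q^1x^{\alpha-1}dx\le1/\alpha$. With $\alpha=n/u$, Minkowski's inequality gives
\[
\bigl(\E V(\phi_n)^u\bigr)^{1/u}\le\sum_j\int_0^\infty(1-q_j)q_j^{n/u}\,dt\le\frac un\sum_j\int_0^\infty q_j\,dt\le\frac{uG}n .
\]
The case $u=1$ is the bound in expectation. Markov's inequality for $V(\phi_n)^u$ gives the tail bound.
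\end{proof}

\section{Existence of the Center}\label{app:center}

\begin{lemma}\label{lem:cut}
Let $K$ be compact and convex. Let $H=\{\theta\mid v^\top\theta\le a\}$, with $\|v\|=1$, be a half-space that meets $K$. Then, for $t\ge1$,
\[
\E\bigl[(v^\top\vartheta_K(Z)-a)_+\,1\{v^\top Z\le t\}\bigr]\le2t\bigl(w(K)-w(K\cap H)\bigr).
\]
\end{lemma}

\begin{proof}
Write $Z=\zeta+zv$, where $z=v^\top Z$ is standard normal and independent of $\zeta$. Let $\gamma$ be the density of $z$. For fixed $\zeta$, the function $\psi(u)=\mu_K(\zeta+uv)-au$ is convex and Lipschitz. For almost every $u$ it satisfies $\psi'(u)=v^\top\vartheta_K(\zeta+uv)-a$.

For $\theta\in K\cap H$ and $u'\le u$,
\[
\zeta^\top\theta+u(v^\top\theta-a)\le\zeta^\top\theta+u'(v^\top\theta-a)\le\psi(u').
\]
Maximize over $\theta$ and minimize over $u'$. Since $\psi'$ is nondecreasing, we obtain
\[
\mu_K(\zeta+uv)-\mu_{K\cap H}(\zeta+uv)\ge\psi(u)-\inf_{u'\le u}\psi(u')=\int_{-\infty}^u\psi'(x)_+\,dx .
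\]
Put $u=z$ and take expectations. By Fubini's theorem,
\[
w(K)-w(K\cap H)\ge\E_\zeta\int_{\R}\psi'(x)_+\,\PP(z>x)\,dx .
\]
Finally, for $x\le t$,
\[
\frac{\PP(z>x)}{\gamma(x)}=\int_0^\infty e^{-xy-y^2/2}\,dy\ge\int_0^{1/t}e^{-3ty/2}\,dy=\frac{2(1-e^{-3/2})}{3t}\ge\frac1{2t}.
\]
Restricting the preceding integral to $x\le t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:center}]
For each half-space $H$ as in Lemma~\ref{lem:cut}, define the compact convex set
\[
C_H=\bigl\{c\in K\bigm| v^\top c-a\le\Lambda\bigl(w(K)-w(K\cap H)\bigr)\bigr\}.
\]
Take any $D+1$ such half-spaces $H_i$, given by $(v_i,a_i)$, and let $t=\sqrt{2\log(D+1)}$. Let $\mathcal E$ be the event that $v_i^\top Z\le t$ for all $i$. The bound $\PP(z>t)\le\frac12e^{-t^2/2}$ gives $\PP(\mathcal E)\ge1/2$. The point $c=\E[\vartheta_K(Z)\mid\mathcal E]$ belongs to $K$, and Lemma~\ref{lem:cut} shows that
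\[
v_i^\top c-a_i\le2\,\E\bigl[(v_i^\top\vartheta_K(Z)-a_i)_+1_{\mathcal E}\bigr]\le4t\bigl(w(K)-w(K\cap H_i)\bigr).
\]
Since $4t=\Lambda$, any $D+1$ of the sets $C_H$ intersect. By Helly's theorem all of them have a common point $c$.

Now let $K'\subset K$ be nonempty, compact and convex. If $c\in K'$, there is nothing to prove. Otherwise let $c'$ be the projection of $c$ onto $K'$, and set $v=(c-c')/\|c-c'\|$ and $a=v^\top c'$. The corresponding half-space satisfies $K'\subset K\cap H$. Hence $\dist(c,K')=v^\top c-a\le\Lambda(w(K)-w(K'))$.
\end{proof}

\section{Theory of Imitativeness}\label{app:width}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Put $d=D+J$. It suffices to show that, for each fixed $\xi\in\R^D$,
\begin{equation}\label{eq:direction}
\E\mu_{K_n}(\xi)-\E\mu_{K_{n+1}}(\xi)\le\frac{\sqrt{2d}}{n}\cdot\frac{\mu_\Theta(\xi)+\mu_\Theta(-\xi)}2 ,
\end{equation}
since the theorem follows by integrating over a Gaussian $\xi$.

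\emph{Step 1: removing ties.}
Fix $\varepsilon>0$. Attach to each $S_i$ an independent mark $U_i$, uniform on $(0,\varepsilon)$, and let $Q$ be the law of $(S_i,U_i)$. For a finite set $\cA$ of marked states with distinct marks, let $\phi(\cA)=\bigwedge_{(s,u)\in\cA}\phi^{\sup}(s)$. (The empty set is allowed only when $J=0$.) Let $\theta(\cA)$ be the unique maximizer of $\xi^\top\theta-\varepsilon\|\theta\|^2$ over
\[
\{\theta\in\Theta\mid\ell^0(\theta,\phi(\cA),s)\le u\text{ for all }(s,u)\in\cA\}.
\]
This set is compact and convex, and it contains $\tht$.

For $j\in[J]$, the $j$th \emph{leader} of $\cA$ is the element that minimizes $(\phi_j^{\sup}(s),u)$ lexicographically. An element $(s,u)\in\cA$ is \emph{critical} if it is a leader or if $\ell^0(\theta(\cA),\phi(\cA),s)=u$. Let $\crit(\cA)$ be the set of critical elements. A marked state $(s,u)$ is \emph{harmless} for a set $\cB$ if $\ell^0(\theta(\cB),\phi(\cB),s)<u$ and, for each $j$, it comes strictly after the $j$th leader of $\cB$ in the $j$th order.

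\emph{Step 2: characterizing the critical set.}
We claim that, for $\cB\subset\cA$,
\begin{equation}\label{eq:local}
\crit(\cA)=\cB\iff\crit(\cB)=\cB\text{ and all of }\cA\setminus\cB\text{ is harmless for }\cB,
\end{equation}
and that $\theta(\cA)=\theta(\cB)$ in this case.

Suppose the left side holds. Then $\cA$ and $\cB$ have the same leaders, so $\phi(\cA)=\phi(\cB)$. The constraints from $\cA\setminus\cB$ are strict at $\theta(\cA)$. Thus $\theta(\cA)$ is a local, and hence the global, maximizer of the concave problem for $\cB$. The right side follows. Conversely, suppose the right side holds. Again the leaders agree, and $\theta(\cB)$ is feasible for the problem for $\cA$. So $\theta(\cA)=\theta(\cB)$, and the critical elements of $\cA$ are exactly those of $\cB$.

\emph{Step 3: the critical set is small.}
Let $\cA_k=\{(S_i,U_i)\mid i\le k\}$. We show that $|\crit(\cA_k)|\le d$ almost surely. Consider the $k$ convex sets $\{\theta\in\Theta\mid\ell^0(\theta,\phi(\cA_k),S_i)\le U_i\}$, together with the convex set of $\theta\in\Theta$ whose objective value exceeds that of $\theta(\cA_k)$. These sets have no common point, whereas the first $k$ do. By Helly's theorem, some $D$ or fewer of the first $k$ sets have no common point with the last set.

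Let $\cA'$ consist of the corresponding observations and the leaders. Then $|\cA'|\le d$, $\phi(\cA')=\phi(\cA_k)$, and $\theta(\cA')=\theta(\cA_k)$. Now take a subsample $\cA''$ with a fixed set of indices, and an index $i$ outside that set. The mark $U_i$ has a density and is independent of $(\cA'',S_i)$. So $\ell^0(\theta(\cA''),\phi(\cA''),S_i)\ne U_i$ almost surely. There are finitely many such choices, and therefore $\crit(\cA_k)\subset\cA'$ almost surely.

\emph{Step 4: comparing sample sizes.}
Let $\nu$ be the sum over $b\le d$ of the laws of $b$ independent draws from $Q$, regarded as a set, restricted to the sets $\cB$ with $\crit(\cB)=\cB$. Let $\alpha(\cB)$ be the $Q$-probability of being harmless for $\cB$. By \eqref{eq:local} and Step~3, for $k>d$ the law of $\crit(\cA_k)$ has the $\nu$-density
\[
p_k(\cB)=\binom kb\alpha(\cB)^{k-b},\qquad b=|\cB| .
\]
These densities all vanish where $\alpha=0$. Elsewhere, since $b\le d\le n/2$,
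\[
\frac{p_{n+1}^2}{p_n\,p_{n+2}}=\frac{(n+1)(n+2-b)}{(n+1-b)(n+2)}=1+\frac{b}{(n+1-b)(n+2)}\le1+\frac{2d}{n^2}.
\]
Each $p_k$ integrates to $1$. Integrating over $\{\alpha>0\}$ and using the Cauchy--Schwarz inequality, we get
\[
\Bigl(\int|p_{n+1}-p_n|\,d\nu\Bigr)^2\le\int\frac{p_{n+1}^2}{p_n}\,d\nu-1\le\Bigl(1+\frac{2d}{n^2}\Bigr)\int p_{n+2}\,d\nu-1=\frac{2d}{n^2}.
\]
By Step~2, $\xi^\top\theta(\cA_k)=\xi^\top\theta(\crit(\cA_k))$. This quantity lies in an interval of length $\mu_\Theta(\xi)+\mu_\Theta(-\xi)$. Hence $\E\,\xi^\top\theta(\cA_n)-\E\,\xi^\top\theta(\cA_{n+1})$ is at most the right side of \eqref{eq:direction}.

\emph{Step 5: removing the marks.}
Realize the marks as $\varepsilon$ times fixed uniform variables and let $\varepsilon\downarrow0$. Every point of $K_k$ is feasible for the problem for $\cA_k$, so $\xi^\top\theta(\cA_k)\ge\mu_{K_k}(\xi)-\varepsilon$. Also, every limit point of $\theta(\cA_k)$ lies in $K_k$, by continuity of the loss in $\theta$. Thus $\xi^\top\theta(\cA_k)\to\mu_{K_k}(\xi)$, and bounded convergence gives \eqref{eq:direction}.
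\end{proof}

\section{Upper Bounds}\label{app:upper}

Let $\mathcal F_n$ be generated by $S_1,\dots,S_n$, and define
\[
Y_n=\min\{1,\dist(\theta_n,K_{n+1})\},\qquad\varrho_n=\E[Y_n\mid\mathcal F_n].
\]
By Proposition~\ref{prop:center}, and because Gaussian widths are nonnegative,
\begin{equation}\label{eq:telescope}
Y_n\le\Lambda\bigl(w(K_n)-w(K_{n+1})\bigr),\qquad\sum_{n=M}^{N-1}Y_n\le W .
\end{equation}

\begin{lemma}\label{lem:trunc}
For every $a\in(0,1]$, we have $L^0(\theta_n,\phi_n)\le\sigma\sqrt{\log(e/a)}\,(\varrho_n+a)$. If $R(S)\le\sigma$ almost surely, then $L^0(\theta_n,\phi_n)\le\sigma\varrho_n$.
\end{lemma}

\begin{proof}
Write $R=R(S_{n+1})$. On $\Theta$, the function $\ell^0(\cdot,\phi_{n+1},S_{n+1})$ is $R$-Lipschitz and at most $R$, and it vanishes on $K_{n+1}$. Since $\phi_n\ge\phi_{n+1}$,
\[
\ell^0(\theta_n,\phi_n,S_{n+1})\le\ell^0(\theta_n,\phi_{n+1},S_{n+1})\le RY_n .
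\]
Hence $L^0(\theta_n,\phi_n)\le\E[RY_n\mid\mathcal F_n]$, which proves the second claim.

Let $T=\sigma\sqrt{\log(e/a)}\ge\sigma$. The function $x\mapsto xe^{-x^2/\sigma^2}$ decreases for $x\ge\sigma$, so
\[
\E[R\,1\{R>T\}]\le Te^{-T^2/\sigma^2}\,\E e^{R^2/\sigma^2}\le Ta .
\]
The first claim now follows from $RY_n\le TY_n+R\,1\{R>T\}$.
\end{proof}

If $W=0$, then $\Theta=\{\tht\}$ and the bounds on $L^0$ are trivial. We therefore assume $W>0$.

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Let $\bar\varrho\in[0,1]$ be the mean of $\varrho_M,\dots,\varrho_{N-1}$. By convexity in $\theta$, the inequality $\phi_M\ge\phi_n$, and Lemma~\ref{lem:trunc},
\begin{equation}\label{eq:avg}
L^0(\bar\theta,\phi_M)\le\frac1{N-M}\sum_{n=M}^{N-1}L^0(\theta_n,\phi_n)\le\sigma\sqrt{\log(e/a)}\,(\bar\varrho+a).
\end{equation}
Since $N-M\ge N/2$, \eqref{eq:telescope} gives $\E\bar\varrho\le2W/N$. Taking $a=\min\{1,2W/N\}$ proves the first claim.

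On $[0,1]$ we have $e^{-y}\le1-y/2$, so $\E[e^{-Y_n}\mid\mathcal F_n]\le e^{-\varrho_n/2}$. Successive conditioning yields $\E\exp\sum_{n=M}^{N-1}(\varrho_n/2-Y_n)\le1$. By Markov's inequality and \eqref{eq:telescope}, $\bar\varrho\le4(W+u)/N$ with probability at least $1-e^{-u}$. Take $a=\min\{1,4(W+u)/N\}$ in \eqref{eq:avg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By \eqref{eq:telescope} and Theorem~\ref{thm:width},
\[
\E\varrho_N\le a:=\min\bigl\{1,W\sqrt{2(D+J)}/N\bigr\}.
\]
Apply Lemma~\ref{lem:trunc} with this $a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:recovery}]
Let $\mathcal E=\{\phi_N\in\Phi(\delta)\}$. As in \citet{kitaoka2025}, \eqref{eq:phi} and a union bound over $j$ give $\PP(\mathcal E)\ge1-\beta_N$. By countability, there is a single null set of states outside which $\X(\phi,s)=\X(\pht,s)$ for all $\phi\in\Phi(\delta)$. On $\mathcal E$ we therefore have $L^\lambda(\theta,\phi_N)=L^0(\theta,\pht)$ for all $\theta$. Moreover, almost surely on $\mathcal E$, the computed weights equal those that Algorithm~\ref{alg} computes for the problem with $J=0$ and decision sets $\X(\pht,s)$. Apply Theorems~\ref{thm:avg} and~\ref{thm:exact} to that problem. The conditional bounds follow on dividing by $\PP(\mathcal E)$, since losses are nonnegative. The probability bound follows from a union bound.
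\end{proof}

\begin{remark}[A substitute for the center]\label{rem:mc}
Replace line~4 of Algorithm~\ref{alg} by $\theta_n=N^{-2}\sum_{i\le N^2}\vartheta_{K_n}(Z_i)$, with standard Gaussian vectors $Z_i$ independent of each other and of the sample. This requires only linear optimization over $K_n$, and the forward problem separates the constraints in \eqref{eq:K}. The new point lies in $K_n$, and its expected distance to the Steiner point $\E_Z\vartheta_{K_n}(Z)$ is at most $1/N$.

Let $t=\sqrt{2\log N}$. Apply Lemma~\ref{lem:cut} to the half-space that supports $K_{n+1}$ at the projection of the Steiner point. Since $(v^\top\vartheta_{K_n}(Z)-a)_+\le2$ and $\PP(z>t)\le1/(2N)$, the Steiner point is within $2t(w(K_n)-w(K_{n+1}))+1/N$ of $K_{n+1}$. Including the $Z_i$ in $\mathcal F_n$, the proofs above give the bounds in expectation with $W$ replaced by $2\sqrt{2\log N}\,w(\Theta)+2$.
\end{remark}

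\begin{remark}[Wide weight sets]
If $w(\Theta)$ is of order $\sqrt D$, a factor $\sqrt{\log D}$ can be saved in Theorem~\ref{thm:avg}. \citet[Theorem~2.1]{gupta2026} give a deterministic rule for choosing queries $p_t$ with the following property. If $\|\theta\|\le1$ and the unit replies $v_t$ satisfy $v_t^\top(\theta-p_t)\ge0$ for all $t$, then $\sum_tv_t^\top(\theta-p_t)\le6.4\sqrt D$.

Let $\theta_n$ be the projection of the current query $p$ onto $K_n$. If $p\notin K_{n+1}$, reply with the unit vector $v$ pointing from $p$ to its projection onto $K_{n+1}$. Otherwise keep the query, and note that $Y_n=0$. Each reply satisfies $v^\top(\tht-p)\ge\dist(p,K_{n+1})\ge Y_n$. Thus $\sum_nY_n\le6.4\sqrt D$, and Theorem~\ref{thm:avg} holds for these weights with $6.4\sqrt D$ in place of $W$.
\end{remark}

\section{Lower Bounds}\label{app:lower}

All models below are finite. We describe a decision by its feature vector and its value of $h$. For an integer $r$ with $2\le r\le D$, put
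\[
A=\sigma\sqrt{(\log N)/2},\qquad a^{\mathrm{out}}=\frac{\sigma}{2\sqrt D}\sum_{i>r}e_i .
\]
Then $\|a^{\mathrm{out}}\|\le\sigma/2\le A$. Assumption~\ref{ass}(3) holds whenever
\begin{equation}\label{eq:tail}
R(S)\le A\ \text{almost surely},\qquad\PP(R(S)>\sigma/2)\le\frac1{2\sqrt N},
\end{equation}
because then $\E e^{R(S)^2/\sigma^2}\le e^{1/4}+1/2<2$.

We will also use the following fact. If two states each have probability $q$, then the events that they are missing from the sample are negatively correlated, since $(1-2q)^N\le(1-q)^{2N}$.

\subsection{The Objective Term}

\begin{proposition}\label{prop:lb-obj}
For $N\ge2$, we have $\mathfrak R_N\gtrsim\sigma\min\{\log D\sqrt{\log N}/N,\,D^{-1/2}\}$.
\end{proposition}

\begin{proof}
First suppose $N\ge\sqrt D$. Let $r=\min\{D,\lceil N^{1/4}\rceil\}$ and $q=(\log r)/(4N)$. Then $r\ge\max\{2,D^{1/8}\}$. Also $r\log r\le r^2/2\le2\sqrt N$, so $rq\le1/(2\sqrt N)$.

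The states are $0,1,\dots,r$. Each has a decision with feature $0$ and $h=0$, and a second decision with $h=-(\sigma/\lambda)\one$. The feature of the second decision is $a^{\mathrm{out}}$ in state $0$, and $Ae_i$ in state $i\ge1$.

Draw $I$ uniformly from $[r]$, and let $\tht=e_I$ and $\pht=0$. Each state in $[r]\setminus\{I\}$ has probability $q$. State $0$ has the remaining probability, which is at least $1/2$. In all these states the first decision is optimal, and the expert chooses it. The mean slack is $0$, and \eqref{eq:tail} holds.

Every $(\theta,\phi)$ satisfies
\begin{equation}\label{eq:lb-linear}
L^\lambda(\theta,\phi)\ge qA\sum_{i\in[r]\setminus\{I\}}\theta_i+\frac{\sigma}{4\sqrt D}\sum_{i>r}\theta_i .
\end{equation}
Indeed, if $\phi\le(\sigma/\lambda)\one$, then the second decisions are feasible and the bound holds for $L^0$. Otherwise the penalty is at least $\sigma$, while the right side is at most $\sigma$.

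Let $U\subset[r]$ be the set of nonzero states missing from the sample. The likelihood is the same for all $I\in U$ and is zero for the others, so $I$ is uniform on $U$ given the sample. If $|U|\ge2$, the conditional mean of $\hat\theta_I$ is at most $\frac12\sum_{i\le r}\hat\theta_i$. By \eqref{eq:lb-linear}, the conditional risk is then at least $\min\{qA/2,\sigma/(4\sqrt D)\}$.

The variable $X=|U|-1$ satisfies
\[
\E X=(r-1)(1-q)^N\ge(r-1)e^{-2qN}=\frac{r-1}{\sqrt r}\ge\frac1{\sqrt2}.
\]
Negative correlation gives $\E X^2\le\E X+(\E X)^2$. Thus $\PP(X\ge1)\ge(\E X)^2/\E X^2>2/5$. Since $\log r\ge\frac18\log D$, the claim follows for $N\ge\sqrt D$.

Finally, $\mathfrak R_N$ is nonincreasing in $N$, because an estimator may discard observations. For $N<\sqrt D$ we therefore have $\mathfrak R_N\ge\mathfrak R_{\lceil\sqrt D\rceil}\gtrsim\sigma/\sqrt D$.
\end{proof}

\subsection{The Constraint Term}

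\begin{proposition}\label{prop:lb-pen}
We have $\mathfrak R_N\ge\lambda G/(16N)$.
\end{proposition}

\begin{proof}
There are three states, with the following decisions $(f,h)$:
\begin{align*}
s_0&:\ (0,-Ge_1);\\
s_1&:\ (0,0)\ \text{ and }\ \bigl(-\tfrac{\sigma}{2\sqrt D}\one,\,-Ge_1\bigr);\\
s_2&:\ (0,-Ge_1)\ \text{ and }\ \bigl(\tfrac{\lambda G}2\one,\,-\tfrac G2\one\bigr).
\end{align*}
Fix any $\tht$. Instance~1 has $\pht=0$, and instance~2 has $\pht=Ge_1$. In instance $k$, the state $s_k$ has probability $1/(2N)$, and $s_0$ has the rest. In both instances the expert almost surely takes the decision with feature $0$. Also $R(S)\le\sigma/2$, and the mean total slack is at most $G$.

Consider any $(\theta,\phi)$. If $\phi\le(G/2)\one$, the second decision of $s_2$ is feasible, so the loss at $s_2$ in instance~2 is at least $\lambda G/2$. Otherwise the penalty at $s_1$ in instance~1 is at least $\lambda G/2$. The two values of $L^\lambda(\theta,\phi)$ therefore sum to at least $\lambda G/(4N)$. In both instances the sample consists only of $s_0$ with the same probability, which is at least $1/2$. On that event the estimator sees the same data. Hence the two risks sum to at least $\lambda G/(8N)$.
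\end{proof}

\subsection{The Price of Exact Imitation}

\begin{proposition}\label{prop:lb-exact}
For $D\ge2$, $J\ge72$ and $N\ge J^2$,
\[
\mathfrak R_N^{\mathrm{ex}}\gtrsim\sigma\,\frac{\sqrt J\,\log(\min\{D,J\})\sqrt{\log N}}{N}.
\]
\end{proposition}

In the construction, each informative observation carries one share of several secrets, and a pair of thresholds stores that share. A new state supplies the one share that is still missing for the next secret.

\begin{proof}
\emph{Step 1: parameters.}
Let $m=\lfloor J/2\rfloor\ge36$, $r=\min\{D,\lfloor\sqrt m\rfloor\}$, and $q=1-2^{-1/N}$. Then $1/(2N)\le q\le1/N$ and $mq\le1/(2\sqrt N)$. Each state will have a \emph{type} in $\{0,1,\dots,m\}$, and each nonzero type will have probability $q$.

Let $B_N$ be the set of nonzero types in the sample. Then $\E|B_N|=m/2$, and negative correlation gives $\operatorname{Var}|B_N|\le m/4$. By Chebyshev's inequality, $|B_N|$ is within $\sqrt m$ of $m/2$ with probability at least $3/4$. On that event, for each $l\in[r-1]$, the integer $|B_N|-l$ lies in $[m/2-2\sqrt m,\,m/2+\sqrt m]$. This interval contains at most $4\sqrt m$ integers. By averaging, one of them, $b$, satisfies
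\begin{equation}\label{eq:offset}
\sum_{l=1}^{r-1}\frac{\PP(|B_N|=b+l)}{r-l+1}\ge\frac{3}{16\sqrt m}\sum_{i=2}^r\frac1i\ge\frac{3\log r}{32\sqrt m}.
\end{equation}
Fix this $b$. Since $m\ge36$, we have $1\le b+l\le5m/6$ for all $l\in[r-1]$.

\emph{Step 2: the model.}
Choose a prime $p>m$, regard $[m]$ as a subset of the field $\mathbb F_p$, and put $\mathcal Y=\mathbb F_p^{r-1}$. Fix an injection $\iota\colon\mathcal Y\to(-1,1)$, and let $\varepsilon=G/(2J)$.

A \emph{label} is a pair $(B,y)$ with $B\subset[m]$ and $y\in\mathcal Y^B$. Define $\tau(B,y)\in\R^J$ as follows. For $j\in B$, its coordinates $2j-1$ and $2j$ are $\varepsilon\iota(y_j)$ and $-\varepsilon\iota(y_j)$. All other coordinates are $\varepsilon$. Then
\begin{equation}\label{eq:labels}
\tau(B,y)\le\tau(B',y')\iff B'\subset B\text{ and }y'=y|_{B'} .
\end{equation}
A decision with label $(B,y)$ has $h=-\tau(B,y)$. It is thus feasible exactly when $\phi\le\tau(B,y)$.

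The states are $0$, of type $0$, and the pairs $(j,\eta)\in[m]\times\mathcal Y$, of type $j$. They have the following decisions.
\begin{itemize}
\item[(a)] Every state has a decision with feature $0$. Its label is empty in state $0$, and is $(\{j\},\eta)$ in state $(j,\eta)$.
\item[(b)] Every state has a decision with feature $a^{\mathrm{out}}$ and the empty label.
\item[(c)] In state $(j,\eta)$, consider any $l\in[r-1]$ and any label $(B,y)$ with $j\notin B$ and $|B|=b+l$. There is a unique polynomial $P$ over $\mathbb F_p$ of degree at most $b+l$ with $P(j)=\eta_l$ and $P(i)=(y_i)_l$ for $i\in B$. If $P(0)\in[r]$, the state has a decision with label $(B,y)$ and feature $Ae_{P(0)}$.
\end{itemize}

\emph{Step 3: a random instance.}
Draw a uniform permutation $\pi$ of $[r]$. Given $\pi$, draw independently, for each $l\in[r-1]$, a uniform polynomial $P_l$ of degree at most $b+l$ subject to $P_l(0)=\pi(l)$. Put $y^*_j=(P_l(j))_{l\in[r-1]}$, and let
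\[
\tht=e_{\pi(r)},\qquad\pht=\tau([m],y^*).
\]
Each state $(j,y_j^*)$ has probability $q$, and state $0$ has the rest. The sequence of types is independent of $\pi$ and the polynomials.

Decision (b) is feasible for $\pht$ in every state. In the states of positive probability, \eqref{eq:labels} shows that (a) is feasible and that the feasible decisions (c) have features $Ae_{\pi(l)}$ with $l<r$. All these decisions have true value $0$, and we let the expert choose (a). Condition \eqref{eq:tail} holds, and the total slack is at most $2\varepsilon J=G$.

\emph{Step 4: what exactness forces.}
Let $(\hat\theta,\hat\phi)$ be an exact estimator. The observed decisions are feasible for $\hat\phi$, so $\hat\phi\le\tau(B_N,y^*|_{B_N})$. By \eqref{eq:labels}, every decision with a label $(B,y^*|_B)$, where $B\subset B_N$, is feasible for $\hat\phi$.

Suppose $|B_N|=b+l$ with $l\in[r-1]$, and pick $j\in B_N$. In the observed state $(j,y_j^*)$, decision (b) is feasible for $\hat\phi$. For each $l'<l$, so is a decision with feature $Ae_{\pi(l')}$, obtained from any subset of $B_N\setminus\{j\}$ of size $b+l'$. Since (a) must be optimal and $\hat\theta\ge0$, the weight $\hat\theta$ is supported on $\{\pi(l),\dots,\pi(r)\}$.

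There are at least $m/6$ indices $j\in[m]\setminus B_N$. In each corresponding state $(j,y_j^*)$, the decision with label $(B_N,y^*|_{B_N})$ is feasible for $\hat\phi$ and has feature $Ae_{\pi(l)}$. Therefore
\begin{equation}\label{eq:unseen}
L^\lambda(\hat\theta,\hat\phi)\ge\frac{mqA}{6}\,\hat\theta_{\pi(l)} .
\end{equation}

\emph{Step 5: the sample does not reveal $\pi(l)$.}
Condition on a sequence of types with $|B_N|=b+l$, and on $P_1,\dots,P_{l-1}$. These polynomials determine $\pi(1),\dots,\pi(l-1)$. The only further information in the sample consists of the values of $P_{l'}$ on $B_N$ for $l'\ge l$. These are values at $b+l\le b+l'$ distinct nonzero points. By polynomial interpolation they are independent and uniform, whatever the constant terms $\pi(l')$ are.

Hence, given also the sample and the randomness of the estimator, $\pi(l)$ is uniform on the $r-l+1$ remaining elements of $[r]$. By Step~4 these elements carry all the mass of $\hat\theta$. So the conditional mean of $\hat\theta_{\pi(l)}$ is $1/(r-l+1)$. By \eqref{eq:offset} and \eqref{eq:unseen}, the risk averaged over the instance is at least
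\[
\frac{mqA}6\cdot\frac{3\log r}{32\sqrt m}\ge\frac{A\sqrt m\log r}{128N}.
\]
Since $m\ge J/3$ and $r\ge\min\{D,J\}^{1/4}$, the proposition follows.
\end{proof}

\begin{remark}
The lower bounds do not rely on our assumptions being weaker than those of \citet{kitaoka2025}. To make the optimal features unique in Propositions~\ref{prop:lb-obj} and~\ref{prop:lb-exact}, subtract distinct small positive multiples of $\one$ from the nonzero features. This does not increase their norms, and the resulting error in each bound tends to zero with the perturbation. Next, represent each decision in $\R^{D+1}$ by its feature vector followed by a small distinguishing coordinate. Then $f$ is a coordinate projection, and $L_fC_{\X}$ is arbitrarily close to the sub-Gaussian norm of $R(S)$. Finally, $h$ extends from the finite decision sets to a piecewise linear function, and the sets themselves are described by one known piecewise linear constraint.
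\end{remark}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) On the simplex, $W\le8\log(D+1)$. By Theorem~\ref{thm:avg}, \eqref{eq:omega} and Proposition~\ref{prop:constraints}, the averaged output has risk at most
\[
\frac{32\sigma\log(D+1)\sqrt{\log(eN)}+3\lambda G}{N}.
\]
The estimator $(\one/D,\phi_N)$ has risk at most $\sigma/\sqrt D+\lambda G/N$, because $\ell^0(\theta,\phi_N,s)\le R(s)\|\theta\|$ and $\E R(S)\le\sigma$. The better of the two gives the upper bound. The lower bound follows by averaging the bounds of Propositions~\ref{prop:lb-obj} and~\ref{prop:lb-pen}.

(2) Here $N\ge2J^2\ge2(D+J)$. By Proposition~\ref{prop:imitate}, the exact output is an exact estimator. By Theorem~\ref{thm:exact}, \eqref{eq:omega} and Proposition~\ref{prop:constraints}, its risk is at most
\[
\frac{32\sigma\sqrt J\log(D+1)\sqrt{\log(eN)}+\lambda G}{N}.
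\]
For the lower bound, note that $\mathfrak R_N^{\mathrm{ex}}\ge\mathfrak R_N$. If $J\ge72$, combine Propositions~\ref{prop:lb-pen} and~\ref{prop:lb-exact}. If $J<72$, then $D$ and $J$ are bounded, and the claim follows from (1).
\end{proof}

\end{document}
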